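# Improving Steps of Randomized Local Search on Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract** Reichel and Skutella bounded the number of generations that randomized local search (RLS) needs to find a minimum weight basis of a matroid. We ask how many of these generations improve the current basis. Let the matroid have $n$ elements, and let $k$ be the smaller of its rank and its corank. We show that the worst-case expected number of improvements, counted from the first basis on, is $\Theta(k\sqrt n)$ for $n\le k^2$ and $\Theta(k^2\log(2n/k^2))$ for $n\ge k^2$. Over all matroids on $n$ elements it is $\Theta(n^{3/2})$. These results also determine, up to a constant factor, the worst-case expected length of the Random-Edge simplex path on matroid base polytopes of every size and rank.

**Key words** randomized local search, matroids, minimum weight basis, Random-Edge rule, drift analysis

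## 1 Introduction

*Motivation.* Once RLS holds a basis of a matroid, it proposes random exchanges and keeps those that lead to a basis of no greater weight. Neumann and Wegener [12] analyzed this process for spanning trees. Reichel and Skutella [14] extended the analysis to all matroids and proved that $O(n^2\log n)$ generations suffice in expectation. They also proposed a mutation operator that wastes fewer generations.

It is natural to ask what remains if no generation is wasted: *how many improving exchanges does RLS perform?* This number is the limit for every mutation operator that saves time by suppressing useless proposals while treating all improving exchanges alike. For distinct weights it is also the number of times that an implementation has to update its basis.

Let $r$ be the rank and $k:=\min\{r,n-r\}$. An optimal basis can always be reached by at most $k$ improvements. No sequence of improvements is longer than $kn$, as one sees by replacing the weights by their positions in sorted order. We are not aware of a better general bound for random improvements. In this article we determine the worst case for all $n$ and $r$. Table 1 lists the results.

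| instances | elementary bound | worst-case expected number of improvements |
|---|---|---|
| matroids with $n\le k^2$ | $O(kn)$ | $\Theta(k\sqrt n)$ |
| matroids with $n\ge k^2$ | $O(kn)$ | $\Theta(k^2\log(2n/k^2))$ |
| all matroids on $n$ elements | $O(n^2)$ | $\Theta(n^{3/2})$ |
| spanning trees of simple graphs | $O(rn)$ | $O(r\sqrt n)\subseteq O(r^2)$ |
| spanning trees of multigraphs with $n\ge r^2$ | $O(rn)$ | $\Theta(r^2\log(2n/r^2))$ |

**Table 1** Improvements made by RLS after it has reached a basis. The last column is proved in this article. Graphs are connected and have $n$ edges and $r+1$ vertices. Multigraphs may have loops and parallel edges.

*Upper and Lower Bounds.* Arrange the elements on a line by weight. An improvement moves one element of the basis to the left. If many improvements are available, then most of them are long moves, since the moves of one element have different targets. If few are available, then the exchanges leading towards an optimal basis form a large share of them. The two effects balance at moves of length $\sqrt n$. In Section 3 we combine this observation with a change of scale that replaces $n$ by $O(k^2\log(2n/k^2))$ when $n\ge k^2$.

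The main work is to show that such short moves can be sustained. In Section 4 we construct a recursive network which turns one disturbance into a cascade of exchanges and then returns to its former state. For $k=\Theta(n)$ there are $\Theta(n)$ disturbances, and each causes $\Theta(\sqrt n)$ exchanges on average. In Section 5 we show that the lower bound persists under the usual random initialization of RLS, provided that $r$ is at most $n/2$ and exceeds an absolute constant.

*The Random-Edge Rule.* The edges of the base polytope of a matroid correspond to exchanges. For distinct weights, the improvements of RLS therefore follow the Random-Edge rule of the simplex method, which moves to a uniformly random improving neighbor in the graph of the polytope. Few tight bounds are known for this rule. It is quadratic on Klee–Minty cubes [7,1], and it needs $\Theta(\log^2 d)$ steps in the worst case on $d$-polytopes with $d+2$ facets [8]. Milatz [11] treats a larger constant excess of facets, and Tovey [15] treats assignment problems. Friedmann, Hansen and Zwick [6] prove superpolynomial lower bounds for general linear programs.

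*Further Related Work.* Blanchard, De Loera and Louveaux [4] study monotone paths on matroid polytopes and other combinatorial polytopes. Black, De Loera, Kafer and Sanità [3] give pivot rules that traverse only linearly many edges of any 0/1-polytope. Our upper bound uses the exchange bijection as in [12,14], together with a variable drift argument; see [9]. Proposition 2 is modeled on the bounds for the number of elements of small strength due to Benczúr and Karger [2] and Karger [10].

## 2 Preliminaries

We use standard matroid terminology [13]. Throughout, $M$ is a matroid on a set $E$ of $n$ elements, with rank function $r(\cdot)$ and weights $w:E\to\mathbb N$. We write $r:=r(E)$ and assume that $k:=\min\{r,n-r\}\ge1$. Our bounds are expressed by the function

$$\varphi(n,k):=\begin{cases}k\sqrt n & \text{if } n\le k^2,\\ k^2\bigl(1+\ln(n/k^2)\bigr)&\text{if } n\ge k^2.\end{cases}$$

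Note that $\varphi(n,k)\le 2k\sqrt n$ in both cases.

We identify search points with sets $X\subseteq E$. In one generation, RLS proposes each 1-bit flip with probability $1/(2n)$ and each 2-bit flip with probability $1/(n(n-1))$. We use the fitness function $f$ of [14, Section 3]. For $n\ge3$ this amounts to the following rule, which we take as the definition: a proposal is accepted if it does not increase the triple
$$(-r(X),\,|X|,\,w(X))$$
lexicographically.

An *exchange* $x\to y$ at a basis $B$ consists of elements $x\in B$ and $y\notin B$ such that $B-x+y$ is a basis. It is *improving*, or an *improvement*, if $w(y)<w(x)$. At a basis, RLS accepts exactly the exchanges with $w(y)\le w(x)$. We denote by $T$ the total number of improvements performed after RLS has first reached a basis.

Taking complements and reversing the order of the weights turns a run on the bases of $M$ into a run on the bases of the dual matroid. For statements about runs that start at a basis we may therefore assume $k=r$.

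We need the following theorem of Brualdi [5]; see also [14, Proposition 6].

**Proposition 1** *For any two bases $B$ and $B^*$ there is a bijection $\pi:B\setminus B^*\to B^*\setminus B$ such that $x\to\pi(x)$ is an exchange at $B$ for every $x\in B\setminus B^*$.*

## 3 The Upper Bound

For a basis $B$ and $x\in B$, the improving replacements of $x$ form the set
$$N(B,x):=\{y\in E\setminus\operatorname{span}(B-x)\mid w(y)<w(x)\}.$$
Let $d(B):=\sum_{x\in B}|N(B,x)|$ be the number of improvements at $B$. For $y\in E$, let $\kappa(y)$ be the least cardinality of a set $N(B,x)$ containing $y$, taken over all $B$ and $x$. If there is no such set, let $\kappa(y):=\infty$.

We first show that $\kappa$ is small for only a few elements. Then we use $\kappa$ to define a potential and estimate its drift.

**Proposition 2** *For every $s\ge1$, at most $rs$ elements satisfy $\kappa(y)\le s$.*

*Proof* List all pairs $(B_j,x_j)$ with $|N(B_j,x_j)|\le s$ in order of non-increasing $w(x_j)$. Let $F_0:=E$ and $F_j:=F_{j-1}\cap\operatorname{span}(B_j-x_j)$. This is a decreasing chain of flats, so $F_j\ne F_{j-1}$ holds for at most $r$ indices.

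Let $y\in N(B_j,x_j)$, and let $i\le j$ be the first index with $y\notin F_i$. Then $F_i\neq F_{i-1}$ and $y\notin\operatorname{span}(B_i-x_i)$. Moreover, $w(y)<w(x_j)\le w(x_i)$. Hence $y\in N(B_i,x_i)$. The elements in question are thus covered by at most $r$ sets of size at most $s$. □

Define
$$\lambda(y):=\frac1{\max\{\kappa(y),r\}},\qquad p(x):=\sum_{y:\,w(y)<w(x)}\lambda(y),\qquad \Phi(B):=p(B)-p(B^*),$$
where $1/\infty:=0$ and $B^*$ is a basis of minimum $p$-weight. Every improvement strictly decreases $\Phi$. An exchange between elements of equal weight leaves $\Phi$ unchanged.

**Proposition 3** *Every basis $B$ satisfies $\Phi(B)\le L:=\sum_{j=1}^n\min\{1,r^2/j\}$.*

*Proof* By Proposition 2, the $j$-th smallest value of $\kappa$ is at least $j/r$. Therefore $\lambda(E)\le\sum_{j}\min\{1/r,r/j\}=L/r$, and $\Phi(B)\le p(B)\le r\lambda(E)\le L$. □

**Proposition 4** *If $d(B)>0$, then a uniformly random improvement at $B$ decreases $\Phi$ in expectation by at least $\bigl(2+r\sqrt{2/\Phi(B)}\bigr)^{-1}$.*

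*Proof* For $x\in B$ let $\Gamma_x:=\sum_{y\in N(B,x)}(p(x)-p(y))$, and let $\Gamma:=\sum_{x\in B}\Gamma_x$. The expected decrease is $\Gamma/d(B)$.

Take $\pi$ from Proposition 1. The differences $p(x)-p(\pi(x))$ sum to $\Phi(B)$, and each positive one belongs to an improvement. Hence $\Gamma\ge\Phi(B)$.

Now fix $x$ and list $N(B,x)$ as $y_1,\dots,y_s$ by non-increasing weight. Each $y_i$ has $\kappa(y_i)\le s$. Consequently,
$$p(x)-p(y_i)\ge\lambda(y_1)+\dots+\lambda(y_i)\ge \frac{i}{\max\{s,r\}}.$$
Summing over $i$ gives $\Gamma_x\ge s^2/(2\max\{s,r\})$, and so $s\le2\Gamma_x+\sqrt{2r\Gamma_x}$. We sum over the $r$ elements of $B$ and apply the Cauchy–Schwarz inequality to obtain $d(B)\le2\Gamma+r\sqrt{2\Gamma}$. Thus
$$d(B)/\Gamma\le2+r\sqrt{2/\Gamma}\le2+r\sqrt{2/\Phi(B)}.\qquad\square$$

**Theorem 1** *For every matroid, every weight function and every initial search point, $\mathbb E[T]\le5\,\varphi(n,k)$.*

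*Proof* We may start at a basis and assume $k=r$. The function $U(z):=2z+2r\sqrt{2z}$ is increasing and concave, with $U'(z)=2+r\sqrt{2/z}$. By concavity, $U(z)-U(z-\Delta)\ge U'(z)\Delta$ for $0\le\Delta\le z$ and $z>0$.

Conditioned on making an improvement, a generation chooses it uniformly. By Proposition 4 it then decreases $U(\Phi)$ by at least $1$ in expectation. All other generations leave $U(\Phi)$ unchanged. So $U(\Phi)$ plus the number of improvements made so far is a supermartingale. Proposition 3 yields
$$\mathbb E[T]\le U(L)=2L+2\sqrt2\,r\sqrt L.$$
If $n\le r^2$, then $L=n$. Otherwise $r^2\le L\le\varphi(n,r)$. In both cases $L$ and $r\sqrt L$ are at most $\varphi(n,r)$, and $2+2\sqrt2<5$. □

## 4 The Lower Bound

In this section all weights are distinct, and we work in continuous time. Every ordered pair $(x,y)$ of elements has an independent Poisson clock of rate $1$. When it rings, $x\to y$ is performed if it is an improvement. The resulting sequence of improvements has the same distribution as for RLS.

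We first show how a matroid can simulate a process on spanning trees with non-uniform rates. Then we describe the graph and prove three propositions about its process. Finally we choose the parameters.

*Multiplicities.* Let $G$ be a connected loopless graph with distinct edge weights. Suppose that every edge $e$ has two positive integer *multiplicities* $\alpha(e)$ and $\beta(e)$. In the *tree process* of $G$, every improvement $e\to e'$ of the current spanning tree occurs at rate $\alpha(e)\beta(e')$.

Replace every edge $e$ by a block $X_e$ of $\alpha(e)+\beta(e)-1$ elements. The elements of a block get consecutive weights, and the blocks are ordered like the edges. Call a set $A$ a basis of $M_G$ if there is a spanning tree $B$, its *projection*, with
$$|A\cap X_e|=\begin{cases}\alpha(e)&\text{for } e\in B,\\ \alpha(e)-1&\text{for } e\notin B.\end{cases}$$

We also use a graphic variant $M'_G$. Here $e$ is replaced by a block $X_e$ consisting of $\alpha(e)$ bundles in series, each made of $\beta(e)$ parallel edges. A spanning tree of this graph contains one edge from every bundle of $X_e$, or from all bundles but one. The edges $e$ of the first kind form its projection.

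**Proposition 5** *$M_G$ and $M'_G$ are matroids of rank at most $\sum_e\alpha(e)$. For both, the projection of the current basis follows the tree process of $G$.*

*Proof* We check the basis exchange axiom for $M_G$. Let $A_1,A_2$ be bases with projections $B_1,B_2$, and let $x\in(A_1\setminus A_2)\cap X_e$. If $X_e$ contains an element of $A_2\setminus A_1$, that element can replace $x$. Otherwise $|A_2\cap X_e|<|A_1\cap X_e|$, so $e\in B_1\setminus B_2$. Choose $e'\in B_2\setminus B_1$ such that $B_1-e+e'$ is a tree. Then $X_{e'}$ contains an element of $A_2\setminus A_1$, and it can replace $x$.

In both matroids a basis has at most $\alpha(e)$ elements in $X_e$, which gives the rank bound. Exchanges within a block do not change the projection. An exchange from $X_e$ to another block $X_{e'}$ exists only if $e\to e'$ is an exchange of the projection. In that case there are exactly $\alpha(e)$ choices for the leaving element and $\beta(e')$ choices for the entering element. □

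The size of a block of $M_G$ is additive in the multiplicities, whereas the rates are multiplicative. This is the source of the exponent $3/2$.

*The Graph.* We fix the absolute constants $\gamma:=\exp(-64)/16$ and $K:=\lceil192/\gamma\rceil$; the value of $\gamma$ is chosen with Section 5 in mind. The construction depends on positive integers $H$, $\alpha_0$ and $\Lambda$. We put
$$t:=2^H,\qquad R:=\alpha_0t,\qquad \beta_0:=Kt,\qquad \omega:=\alpha_0\beta_0=KR,\qquad q_h:=(h+1)^2,$$
and we require $\Lambda\ge\beta_0$.

For two-terminal networks, $Y\parallel Z$ denotes parallel composition and $Y\cdot Z$ denotes series composition. Take a complete binary tree with root $o$ and $t$ leaves. The leaves have height $0$, and the children of a node $v$ are $v0$ and $v1$. For every node $v$ define the *cell*
$$C_v:=a_v\parallel(D_v\cdot c_v),\qquad\text{where}\quad D_v:=\begin{cases}b_v&\text{if $v$ is a leaf,}\\ C_{v0}\cdot C_{v1}&\text{otherwise.}\end{cases}$$
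Here $a_v$, $b_v$ and $c_v$ are single edges. For $1\le i\le R$ define the *trigger* $S_i:=(y_i\parallel z_i)\cdot g_i$, which has three edges. The graph is
$$G:=C_o\parallel S_1\parallel\dots\parallel S_R .$$
The weights are ordered by
$$y_1<\dots<y_R<C_o<g_1<\dots<g_R<z_1<\dots<z_R,\qquad a_v<D_v<c_v,\qquad C_{v0}<C_{v1},$$
where a network stands for all of its edges. In particular, the edges of a cell are consecutive in this order. The multiplicities are as follows, with $h$ denoting the height of $v$.

| edge | $y_i,g_i,z_i$ | $a_o$ | $c_o$ | $a_{v0}$ | $a_{v1}$ | $c_v$ $(v\ne o)$ | $b_v$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | $1$ | $\omega$ | $q_H\alpha_0$ | $q_h^3\alpha_0$ | $q_h^2\alpha_0$ | $q_h\alpha_0$ | $\alpha_0$ |
| $\beta$ | $1$ | $\beta_0$ | $\omega$ | $\beta_0$ | $\beta_0$ | $q_h\beta_0$ | $\Lambda$ |

A spanning tree $B$ of $G$ has $R+3t-1<4R$ edges. Within each of the networks $C_v$, $D_v$ and $S_i$, it forms either a spanning tree or a spanning forest with two components that separate the terminals. We call the network *closed* in the first case and *open* in the second.

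A closed network has one more tree edge than an open one, and it contains the fundamental circuits of all its non-tree edges. It can be opened only by an exchange whose leaving edge lies inside it and whose entering edge lies outside. Exactly one of $C_o,S_1,\dots,S_R$ is closed.

A cell $C_v$ is *at rest* if $a_v\in B$ and $c_v\notin B$. In this case $C_v$ and $D_v$ are closed. It is *primed* if $D_v$ is closed and $c_v\in B$, so that $a_v\notin B$. A closed cell with $c_v\notin B$ is at rest.

A trigger $S_i$ is *armed* if $z_i$ is its only tree edge. The exchange $z_i\to g_i$ is called a *firing*. Firings occur at total rate at most $R$. A closed cell is *safe* if it stays closed under every sequence of improvements that contains no firing.

**Proposition 6**

*(i) A cell at rest stays at rest as long as it stays closed.*

*(ii) If $B$ contains none of $g_1,\dots,g_R$, then $C_o$ is safe.*

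*(iii) Let $v$ be an inner node such that $C_v$ is safe, $a_v\in B$, and $C_{v0}$ is closed. Then $C_{v0}$ is safe. If $C_{v1}$ is closed too, then it is also safe.*

*Proof* (i) While $C_v$ stays closed, it is affected only by exchanges within $C_v$. These cannot remove its lightest edge $a_v$ or insert its heaviest edge $c_v$.

(ii) All triggers are open, so $C_o$ is closed. The first edge $g_i$ to enter must replace a heavier tree edge, that is, some $z_j$. Since $z_j$ is the only tree edge at the inner vertex of $S_j$, we have $j=i$. So this exchange is a firing.

(iii) Until the next firing, $C_v$ is affected only by exchanges within $C_v$. Hence $a_v$ stays in the tree. Opening $C_{v0}$ requires an entering edge of $C_v$ that is lighter than all of $C_{v0}$, and the only candidate is $a_v$. For $C_{v1}$, the further candidates are the edges of $C_{v0}$. As $C_{v0}$ stays closed, they can only replace edges of $C_{v0}$. □

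For a leaf $\ell$, let $P_\ell$ consist of the nodes on the path from $o$ to $\ell$ together with their siblings. A spanning tree is *$\ell$-quiet* if it contains no edge $g_i$ and no edge $c_v$ with $v\in P_\ell$. In an $\ell$-quiet tree $C_o$ is closed. By induction from the root, all cells $C_v$ with $v\in P_\ell$ are then at rest.

Cascades caused by different firings may overlap. The next proposition spares us an analysis of their interaction.

**Proposition 7** *Suppose that the initial tree, which may be random, has at least $\gamma R$ armed triggers in expectation. Then for every leaf $\ell$, the expected number of firings performed at $\ell$-quiet trees is at least $\gamma R/8$.*

*Proof* An armed trigger $S_i$ can be changed by $z_i\to g_i$, by $z_i\to y_i$, or by an exchange in which $g_i$ replaces one of the two tree edges of a closed trigger. These are at most four exchanges of rate $1$, and the firing is always among them. Hence the expected number of firings is at least $\gamma R/4$.

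For any threshold, the number of tree edges with weight below it never decreases. When an edge $e$ enters, this number increases for a threshold just above $w(e)$. When $e$ leaves, it increases for a threshold just below $w(e)$. So every edge enters at most $4R$ times and leaves at most $4R$ times.

The expected number of transitions of a given kind equals the expected integral of their rate over time. We obtain the following principle. If a fixed edge leaves at rate at least $\mu$ at every tree of some family, then the expected total time spent in that family is at most $4R/\mu$. The same holds for a fixed entering edge. We apply it to three kinds of families, which cover all trees that are not $\ell$-quiet.

1. *Trees containing $c_v$, for a fixed $v\in P_\ell$ of height $h$.* If $D_v$ is closed, then $c_v\to a_v$ is an improvement. Otherwise $c_v$ can be replaced by an edge that closes $D_v$. Every edge of a cell has $\beta\ge\beta_0$, so $c_v$ leaves at rate at least $q_h\omega$.
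2. *Trees containing $a_o$ and some $g_i$.* All triggers are open, so $a_o\to y_i$ is an improvement. Thus $a_o$ leaves at rate at least $\omega$.
3. *Trees containing neither $a_o$ nor $c_o$.* Then $D_o$ and some trigger $S_i$ are closed, so $g_i\to c_o$ is an improvement. Thus $c_o$ enters at rate at least $\omega$.

The set $P_\ell$ has at most two nodes of each height, and $\sum_h1/q_h<2$. The expected time spent at trees that are not $\ell$-quiet is therefore at most $6\cdot4R/\omega=24/K$. The expected number of firings performed at these trees is at most $24R/K\le\gamma R/8$. □

A *hit* of the leaf $\ell$ is an exchange $c_\ell\to b_\ell$ after which $C_\ell$ is at rest and safe. By Proposition 6(i), $b_\ell$ then remains in the tree until the next firing.

**Proposition 8** *A firing performed at an $\ell$-quiet tree is followed by a hit of $\ell$, before any further firing, with probability at least $p_0:=\exp(-15)/72$.*

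*Proof* Let $z_i\to g_i$ be the firing. We prescribe a sequence of exchanges, using the rows of the table below. Rows 1 and 2 come first. Then, for each inner node $v$ on the path to $\ell$, we use rows 3 and 4, and also row 5 if the path continues to $v1$. Rows 6 and 7 come last. For $v$ of height $h$ we write $q:=q_h$ and $q':=q_{h-1}$.

| row | prescribed exchange | rate | competitors other than firings, with their rates |
|---|---|---|---|
| 1 | $a_o\to y_i$ | $\omega$ | $g_i\to y_i$ $(1)$ |
| 2 | $g_i\to c_o$ | $\omega$ | $g_i\to a_o$ $(\beta_0)$; all $g_i\to g_j$ (together at most $R$) |
| 3 | $a_{v0}\to a_v$ | $q^3\omega$ | $a_{v1}\to a_v$ $(q^2\omega)$; $c_v\to a_v$ $(q\omega)$ |
| 4 | $a_{v1}\to c_{v0}$ | $q^2q'\omega$ | $a_{v1}\to a_{v0}$ $(q^2\omega)$; $c_v\to c_{v0}$ $(qq'\omega)$; $c_v\to a_{v0}$ $(q\omega)$ |
| 5 | $c_v\to c_{v1}$ | $qq'\omega$ | $c_v\to a_{v1}$ $(q\omega)$ |
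| 6 | $b_\ell\to a_\ell$ | $\omega$ | $c_\ell\to a_\ell$ $(\omega)$ |
| 7 | $c_\ell\to b_\ell$ | $\alpha_0\Lambda\ge\omega$ | none |

A row *succeeds* if its prescribed exchange occurs before any competitor and before any firing. We verify that, as long as all rows succeed, the table lists every exchange that can interfere. At the same time we verify the following invariant: when the sequence arrives at a node $v$, the cell $C_v$ is primed and safe, and the cells of all nodes of $P_\ell$ strictly below $v$ are at rest. The last property follows from Proposition 6(i), by induction down the tree, whenever $D_v$ has stayed closed since the firing.

*Rows 1 and 2.* After the firing, the terminals of $G$ are joined by $a_o$, and $g_i$ is the only tree edge of $S_i$. No other $g_j$ is in the tree. Apart from firings, exchanges $z_j\to y_j$ and exchanges within $D_o$, the only edge that can enter is $y_i$. Its circuit is $\{y_i,g_i,a_o\}$, which gives row 1.

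After $a_o\to y_i$, the terminals are joined by $y_i$ and $g_i$. Apart from the same three kinds of exchanges, the only edges that can enter are $a_o$, $c_o$ and the edges $g_j$. Each of them can only replace $g_i$, which gives row 2. Exchanges $z_j\to y_j$ and exchanges within $D_o$ do not alter either list. After $g_i\to c_o$, the cell $C_o$ is primed, and it is safe by Proposition 6(ii). The network $D_o$ has stayed closed, so the invariant holds at $o$.

*Rows 3 to 5.* Assume the invariant at an inner node $v$. Since $C_v$ is safe, only exchanges within $C_v$ matter until the next firing. Exchanges within the closed networks $D_{v0}$ and $D_{v1}$ can be ignored. Moreover, $c_u$ cannot enter while a child cell $C_u$ is at rest.

At first both child cells are at rest, so the only edge to consider is $a_v$. Its circuit is $\{a_v,a_{v0},a_{v1},c_v\}$, which gives row 3.

After $a_{v0}\to a_v$, the edges to consider are $a_{v0}$ and $c_{v0}$. On the circuit of either one, the heavier edges are exactly $a_{v1}$ and $c_v$. This gives row 4. After $a_{v1}\to c_{v0}$, the cell $C_{v0}$ is primed, and it is safe by Proposition 6(iii). If the path continues to $v0$, the invariant now holds there.

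If the path continues to $v1$, we can from now on ignore all exchanges within the safe cell $C_{v0}$. The edges to consider are $a_{v1}$ and $c_{v1}$, and the only heavier edge on their circuits is $c_v$. This gives row 5. After $c_v\to c_{v1}$, the cell $C_{v1}$ is primed, and it is safe by Proposition 6(iii). The network $D_{v1}$ has stayed closed, so the invariant holds at $v1$.

*Rows 6 and 7.* The cell $C_\ell$ is a safe triangle with tree edges $b_\ell$ and $c_\ell$. This gives the last two rows, and the exchange of row 7 is a hit.

It remains to estimate the probability that all rows succeed. We count all firings together as one competitor of rate at most $R\le\omega$, and likewise all exchanges $g_i\to g_j$.

In rows 1, 2, 6 and 7, no competitor is faster than the prescribed exchange. These rows succeed with conditional probabilities at least $1/3$, $1/4$, $1/3$ and $1/2$.

Rows 3, 4 and 5 have three, four and two competitors. Each is slower than the prescribed exchange by a factor of at least $q'$. As $1/(1+z)\ge\exp(-z)$, the rows used at a node of height $h$ all succeed with conditional probability at least $\exp(-9/q_{h-1})$. The claim follows from $\sum_{h\ge1}9/h^2<15$. □

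If $\alpha_0=1$, then $X_{b_\ell}$ is a set of $\Lambda$ parallel edges of $M'_G$. A hit is then followed by further improvements inside this block.

**Proposition 9** *Let $\alpha_0=1$. In $M'_G$, the expected number of improvements within $X_{b_\ell}$ between a hit of $\ell$ and the next firing is at least $\frac12\ln\frac{\Lambda+1}{4R+1}$.*

*Proof* Number the block as $1,\dots,\Lambda$ by increasing weight. The hit inserts a uniformly random element. Until the next firing, the current element $j$ is replaced by each lighter one at rate $1$, and it leaves in no other way.

Consider this descent without interruption. Its first position in $\{1,\dots,i\}$ is uniform. So it visits $i$ with probability $1/i$, and for $j>i$ it visits both $i$ and $j$ with probability $1/(ij)$.

The clocks of the pairs $(z_1,g_1),\dots,(z_R,g_R)$ are independent of the descent. One of them rings during a stay at $j\ge2$ with probability at most $R/(j-1)$. For $4R<i\le\Lambda$, the descent therefore visits and leaves $i$ before any of these clocks rings with probability at least
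$$\frac1i\Bigl(1-\frac R{i-1}-\sum_{j>i}\frac R{j(j-1)}\Bigr)\ge\frac1i\Bigl(1-\frac{2R}{i-1}\Bigr)\ge\frac1{2i}.$$
Summing over $i$ proves the claim. □

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all $1\le r<n$ there are a matroid of rank $r$ on $n$ elements, with weights $1,\dots,n$, and an initial basis such that $\mathbb E[T]\ge c\,\varphi(n,k)$. If $n\ge r^2$, the matroid can be chosen graphic.*

*Proof* By duality we assume $k=r\le n/2$; this holds automatically if $n\ge r^2$. We fix a sufficiently small absolute constant $\delta>0$ and then a sufficiently large absolute constant $r_0$.

If $r<r_0$, take $n-r+1$ parallel edges and $r-1$ bridges, and start at the heaviest of the parallel edges. Then $\mathbb E[T]=\sum_{i=1}^{n-r}1/i=\Omega(\log n)$, while $\varphi(n,r)=O(\log n)$.

Now let $r\ge r_0$. Let $t=2^H$ be the largest power of two not exceeding $\delta\min\{r,\sqrt n\}$. Then $H\ge1$. Set
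$$\alpha_0:=\lfloor\delta r/t\rfloor,\qquad\Lambda:=\lfloor n/(4t)\rfloor .$$
We have $\delta r/2\le R\le\delta r$ and $t^2\le\delta^2n$. In particular, $\Lambda\ge Kt=\beta_0$ for small $\delta$. If $n\ge r^2$, then $\alpha_0=1$ and $R=t$. We call $M_G$ the *core* if $n<r^2$, and $M'_G$ the *core* otherwise.

There are $t/2^h$ nodes of height $h$, and $\sum_hq_h^3/2^h$ converges. With implicit constants independent of $K$ and $\delta$, we get
$$\sum_e\alpha(e)=O(KR),\qquad\sum_e\beta(e)\le t\Lambda+O(KR+Kt^2).$$
For $\alpha_0=1$ we also get $\sum_e\alpha(e)\beta(e)\le t\Lambda+O(K^2t^2)$.

Since $t\Lambda\le n/4$, a small enough $\delta$ ensures that the core has rank at most $r$ and has at most $n/2\le n-r$ elements. Add coloops and loops, all heavier than the core, to obtain rank exactly $r$ and exactly $n$ elements. The added elements take part in no exchange, and they preserve the property of being graphic. Start at a basis in which all triggers are armed.

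By Propositions 7 and 8, each of the $t$ leaves has at least $p_0\gamma R/8$ hits in expectation, no two of them without a firing in between. Hits of different leaves are different exchanges. For $n<r^2$ this gives
$$\mathbb E[T]\ge p_0\gamma Rt/8=\Omega(r\sqrt n).$$

For $n\ge r^2$ we count the improvements within the blocks $X_{b_\ell}$ instead. For small $\delta$,
$$\ln\frac{\Lambda+1}{4R+1}\ge\ln\frac n{20t^2}\ge\ln\frac{n}{20\delta^2r^2}\ge1+\ln\frac n{r^2}.$$
Since $Rt=\Omega(r^2)$, Proposition 9 gives $\mathbb E[T]=\Omega\bigl(r^2(1+\ln(n/r^2))\bigr)$. □

The proofs of Theorems 1 and 2 use only that every improvement is chosen uniformly among those available. They therefore also cover the operator of [14] that flips one random 0-bit and one random 1-bit, and they cover the walk without rejected steps.

**Corollary 1** *On base polytopes of matroids of rank $r$ with $n$ elements, the worst-case expected number of edges traversed by the Random-Edge rule is $\Theta(\varphi(n,k))$. The maximum over all ranks is $\Theta(n^{3/2})$.*

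## 5 Random Initial Search Points

In [14], RLS starts from a uniformly random subset of $E$. We show that a constant fraction of the triggers is still armed when it reaches its first basis.

Consider the matroid from the proof of Theorem 2 for $r_0\le r\le n/2$. Its core has rank $r_c=O(KR)$. The trigger edges form blocks of size one. As in $G$, the elements $y_i$ and $z_i$ are parallel, $S_i$ is a cocircuit, and $\{z_i,g_i,z_j,g_j\}$ is a circuit for $i\ne j$. A circuit through $g_i$ that meets another trigger $S_j$ consists of two elements of $S_i$ and two elements of $S_j$. For an arbitrary search point $X$, we call $S_i$ armed if $X\cap S_i=\{z_i\}$.

**Proposition 10** *If $\delta$ is small enough and $r_0$ is large enough, then the first basis reached by RLS from a uniformly random search point has at least $\gamma R$ armed triggers in expectation.*

*Proof* Call a trigger *intact* if it has been armed since the start. Initially there are $R/8$ intact triggers in expectation. Call an accepted step *connecting* if, for some intact trigger $S_i$, it keeps $z_i$ and inserts $g_i$, and $g_i\notin\operatorname{span}(X)$ holds before the step. We treat the connecting steps separately from the others.

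Suppose that $X$ is not a basis. The accepted 1-bit flips insert an element outside $\operatorname{span}(X)$ or remove an element lying on a circuit of $X$. Let $m\ge1$ be their number. Each of them decreases
$$2\bigl(r-r(X)\bigr)+\bigl(|X|-r(X)\bigr).$$
This non-negative integer is at most $2n$, and no accepted step increases it. So at most $2n$ 1-bit flips are ever accepted.

A non-connecting step that changes an intact trigger $S_i$ must be a 2-bit flip. Three such flips lie within $S_i$. In all others, the second flipped element $x$ lies outside $S_i$, and there are three cases.

- If $z_i$ is removed, the rank drops unless $x$ is inserted and $x\notin\operatorname{span}(X)$.
- If $y_i$ is inserted, then $x$ must be inserted and raise the rank, or be removed without lowering the rank of $X$.
- If $g_i\in\operatorname{span}(X)$ is inserted, the same two possibilities arise. The only further one is that $x$ is removed, is heavier than $g_i$, and lies on every circuit of $X+g_i$ through $g_i$. Such an $x$ belongs to another trigger, so there are at most two choices.

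With these at most two exceptions, flipping $x$ alone would be accepted. Hence there are at most $3m+5\le8m$ flips in total. Their probability is at most $16/(n-1)$ times the probability $m/(2n)$ of an accepted 1-bit flip. An initially armed trigger thus avoids being disarmed by a non-connecting step before the first basis with probability at least
$$\Bigl(1+\frac{16}{n-1}\Bigr)^{-2n}\ge\exp(-64)=16\gamma .$$

After a connecting step, $g_j\in\operatorname{span}(X)$ holds for every intact $S_j$. Between two connecting steps there must therefore be a step in which the span loses an element of the core. Such a step removes a core element that is a coloop of $X$, and it inserts a lighter element outside $\operatorname{span}(X)$. Being lighter, the inserted element also belongs to the core.

Let $m_c$ be the number of core elements outside $\operatorname{span}(X)$. A step of the kind just described has probability at most $r_cm_c/(n(n-1))$. On the other hand, the rank of $X$ within the core increases with probability at least $m_c/(2n)$. This rank never decreases, because all elements outside the core are heavier, so it increases at most $r_c$ times. The expected number of connecting steps is consequently at most $1+2r_c^2/(n-1)$.

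Each step changes at most two triggers. So the expected number of intact triggers at the first basis is at least
$$2\gamma R-2-\frac{4r_c^2}{n-1}.$$
As $R\le\delta n$, the last term is $O(K^2\delta R)$. Since also $R\ge\delta r_0/2$, the expression is at least $\gamma R$ for small $\delta$ and large $r_0$. □

**Theorem 3** *There are absolute constants $c>0$ and $r_0$ such that the following holds for all $r_0\le r\le n/2$. There is a matroid of rank $r$ on $n$ elements, with weights $1,\dots,n$, on which RLS started from a uniformly random search point satisfies $\mathbb E[T]\ge c\,\varphi(n,r)$. If $n\ge r^2$, the matroid can be chosen graphic.*

*Proof* The proof of Theorem 2 uses the initial basis only through the hypothesis of Proposition 7. By Proposition 10, the first basis reached by RLS satisfies this hypothesis. □

## 6 Conclusion

We have determined, up to an absolute constant factor, the worst-case expected number of improvements that RLS makes on the bases of matroids of any given size and rank. Choosing improvements at random always beats the elementary quadratic bound, but it can cost a factor of order $\sqrt n$ over a shortest improving sequence. We have not tried to optimize the constants in the lower bound.

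For graphic matroids, our bounds are shown to be tight only for multigraphs with $n\ge r^2$. The construction for $n<r^2$ relies on blocks of size $\alpha+\beta-1$, whose graphic substitute has size $\alpha\beta$. It remains open whether a sparse graph with $n$ edges can force $n^{1+\varepsilon}$ improvements in expectation for some $\varepsilon>0$. Our analysis also does not cover the (1+1) EA, whose accepted steps can combine several exchanges.
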